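# Free Dijkstra Monads That Cannot Be Combined

Claude

*Autonomous unpublished manuscript*

## Abstract

*Dijkstra monads* index effectful computations by their weakest preconditions. Ahman et al. obtain them by a CPS translation from monads written in DM, a simply typed language rich enough to define continuations. Code that uses two of these effects is verified by lifting both into a third.

We show that the third effect need not exist, even if it may be written by hand. We work in classical set-theoretic semantics, with nonempty base types and monotone weakest preconditions, and we require lifts to act on specifications as monotone monad morphisms. Any Dijkstra monad with such lifts from the continuation effects for `bool` and for `int` is inconsistent: every one of its specifications has an implementation. Yet the two underlying monads embed in a common monad, and so do the two specification monads.

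We determine exactly when this happens, for DM answer types of arbitrary order. Two continuation effects have a consistent upper bound if and only if the same cardinalities occur among the result types of their answer types. The impossibility proof uses no programs other than `return` and `abort`.

## 1 Introduction

A Dijkstra monad pairs a monad of computations with a monad of weakest preconditions (WPs) in the style of Dijkstra (1975). Ahman et al. (2017) compute the second from the first. The programmer writes a monad in DM over an abstract base monad `tau`, and the ⋆-translation replaces `tau` by the monad of predicate transformers. This works at arbitrary order, so it applies to continuations with any answer type `r`:

```
cont r a    = (a -> tau r) -> tau r
(cont r a)⋆ = (a -> (r -> Type) -> Type) -> (r -> Type) -> Type

abort v     = fun k -> v
abort⋆ v    = fun wpk post -> post v
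```

Effects defined in this way are related by *lifts*, which are monad morphisms. To sequence computations with different effects, the type-checker lifts both to a common upper bound (Swamy et al. 2016). Ahman et al. give several upper bounds for state and exceptions.

One would like to improve their construction so that it supplies an upper bound for any two effects. Better still would be a single effect above all the others, like the catch-all monad of Hoare Type Theory (Nanevski et al. 2008). We show that neither improvement is possible.

**Two effects with no upper bound.** Any Dijkstra monad that receives lifts from `cont bool` and `cont int` implements the *miracle*, the WP that guarantees every postcondition. The target need not be definable in DM, so enriching DM does not help.

**A classification at arbitrary order.** An answer type can itself be any computational DM type, such as a stateful or higher-order function type. Its *spectrum* is the set of cardinalities of its result types. Two continuation effects can be consistently combined exactly when their spectra agree. In that case both embed in another free Dijkstra monad.

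**Rigidity.** Suppose that the answers are data, with at least two possible values. Even when the effects can be combined, they cannot be kept independent. Up to a vacuous disjunct and a case split over bijections, the aborts of one receive the same WPs as the aborts of the other.

**Scope.** The results concern the set-theoretic model of §3. Base types are nonempty, all monotone WPs are available as specifications, and lifts act on them as monotone monad morphisms. Monads and lifts whose laws are provable in DM meet these requirements. We do not construct a model of the whole calculus EMF⋆ into which Ahman et al. translate.

### 1.1 Summary of Contributions

1. Free Dijkstra monads whose computations and specifications can be combined separately, but not together (§2).
2. An exact criterion for combining two continuation effects, at every order (Theorem 5).
3. A rigidity theorem for data answer types with at least two elements (Theorem 6).
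4. For arbitrary DM monads, a necessary condition for lying above a continuation effect and a sufficient condition for having a consistent upper bound (Corollary 10).

Appendix A contains the two lattice-theoretic proofs deferred from §4.

## 2 Illustrative Examples

We begin with Cont_R, the continuation effect whose answers lie in a nonempty set R.

**Notation:** Mon(P, P′) is the poset of monotone maps, ordered pointwise, and Prop = {false < true}. The WPs of pure computations form the complete lattice

W R = Mon(𝒫(R), Prop).

Larger WPs promise more: ⊥ promises nothing and ⊤ is the miracle. Put δ_r = λp. (r ∈ p). A value r *satisfies* w, written r ⊨ w, if w ≤ δ_r.

A computation of Cont_R with result type X is a function c : R^X → R, and a specification is an element w of Mon((W R)^X, W R). We write c ⊨ w if c k ⊨ w u whenever k x ⊨ u x for all x. A specification is *feasible* if some computation satisfies it.

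### 2.1 Combining Computations, Combining WPs

**Proposition 1 (Separate combination).** *Let R and R′ each have at least two elements. The computation monads of Cont_R and Cont_R′ embed in a common monad. Their specification monads order-embed in a common ordered monad.*

*Proof.* For a nonempty set I, the map

c ↦ λk. λi. c (λx. k x i)  (1)

is a monad morphism from continuations with answers in R to continuations with answers in R^I. It is injective, as one sees by taking k independent of i. If I is infinite and at least as large as R and R′, then R^I and R′^I have the same cardinality. This proves the first claim.

For the second, observe that

Mon(𝒫(R′), W R) ≅ W(R + R′) ≅ Mon(𝒫(R), W R′).

Formula (1), with i ranging over 𝒫(R′) or 𝒫(R), therefore order-embeds both specification monads in that of Cont_(R+R′). ∎

### 2.2 Implementing a Miracle

The two constructions above do not fit together, and no others do. Consider R = bool and R′ = {0, 1, 2}. One program of Cont_R calls its continuation on 0, 1 and 2 and returns the majority answer. It establishes any postcondition that two of the calls establish.

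In a combined effect, we can follow this program by `abort` from Cont_R′. The resulting WP promises an answer that lies in every two-element subset of {0, 1, 2}. The next proof makes this precise, using the definitions and the two elementary lemmas of §3.

**Proposition 2 (Pigeonhole).** *If 0 < |R| < |R′|, then every Dijkstra monad with lifts from Cont_R and Cont_R′ is inconsistent.*

*Proof.* Consider the lattice term

g(u) = ⋁_(i∈R′) ⋀_(j≠i) u_j.

For k : R′ → R, let c k be a value that k takes at least twice. Suppose k j ⊨ u_j for all j. For each i, the value c k equals k j for some j ≠ i, so it satisfies ⋀_(j≠i) u_j. Hence c ⊨ g in Cont_R.

By Lemma 4(2), g denotes the same operation on the combined specifications through either lift. The WPs δ_j of the aborts of Cont_R′ are feasible. By Lemma 4(3), so is the lift of

v = g((δ_j)_(j∈R′)) ∈ W R′.

But no i ∈ R′ satisfies v, since i violates the i-th disjunct. So the operation ψ of Lemma 3 sends v to ⊤. Lemmas 3(2) and 4(3) now show that the lift of v ∨ ψ(v) = ⊤ is feasible. This lift is the top specification, so every specification is feasible by weakening. ∎

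This proof also applies if W R is replaced by the complete lattice of conjunctive WPs, with joins taken in that lattice.

The program c has one drawback. It calls k everywhere, although its WP allows one of the calls to have a false precondition. This is harmless in our model, but a type-checker would reject it. The proof in §4 needs no such program.

## 3 Dijkstra Monads and Their Lifts

### 3.1 Definitions

We follow Maillard et al. (2019), with the order reversed, and work in ZFC.

An *ordered monad* U is a monad on sets with a partial order on each U X, such that bind is monotone in both arguments. Preorders are handled by passing to the quotient posets.

A *Dijkstra monad* D over U gives a set D X w for each w ∈ U X, together with three operations:

- return x belongs to D X (return x);
- bind takes c ∈ D X w and a family f x ∈ D Y (u x) to an element of D Y (bind w u);
- weakening maps D X w′ to D X w whenever w ≤ w′.

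A *lift* from D to D′ is a monotone monad morphism θ : U → U′ together with maps D X w → D′ X (θ w).

One normally also imposes equations on the computations. Our constructions satisfy them, and our impossibility proofs do not need them.

A specification w is *feasible* if D X w is nonempty. D is *inconsistent* if every specification at every X is feasible, and *consistent* otherwise. Two Dijkstra monads are *compatible* if both lift into one consistent Dijkstra monad.

### 3.2 A Model of DM

DM is the simply typed lambda calculus with an abstract monad τ and the types

```
A ::= X | b | A → A | A + A | A × A
H ::= A | C
C ::= H → τA | H → C | C × C
```

We interpret each type H by a set ⟦H⟧, a poset H⋆, and a relation ⊨ between them.

- Base types, which include unit and nat, denote nonempty sets.
- An A type denotes its usual set in both components, with the discrete order. Here ⊨ is equality.
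- τA denotes (A, W A, ⊨).
- Products are interpreted componentwise.
- A function type denotes all functions in the first component and monotone functions in the second. We have f ⊨ w if a ⊨ u implies f a ⊨ w u.

The return and bind of τ are those of the identity monad in the first component and those of W in the second. They are monotone and preserve ⊨. By induction on typing, a closed term e denotes a pair ⟦e⟧ ⊨ e⋆. Both components validate βη-equality and the monad laws for τ. These facts are the semantic counterparts of the logical relation, monotonicity and equality theorems of Ahman et al.

A *DM monad* is a type C[X] with return and bind terms whose monad laws are provable in DM. Its *free Dijkstra monad* is given by

U X = C[X]⋆,  D X w = {c ∈ ⟦C[X]⟧ : c ⊨ w}.

A monad morphism in DM likewise gives a lift.

### 3.3 Continuation Effects

An *answer type* is a C type whose type variables, if any, are instantiated by nonempty sets. We write K_C for the free Dijkstra monad of (X → C) → C. Its specification monad is X ↦ Mon((C⋆)^X, C⋆). Up to isomorphism, Cont_R is the case C = unit → τR.

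Uncurrying and distributing arrows over products gives

C ≅ ∏_(i=1..n) (H_i → τA_i),  (2)

where each H_i is a finite product of H types. We call the A_i the *result types* of C. The *spectrum* of C is

sp(C) = {|A_1|, …, |A_n|}.

Moving the arguments of A type into the index set gives

C ≅ ∏_(j∈J) (B_j → τA_j).

Here J is nonempty, and each B_j is a possibly empty product of C types. Consequently C⋆ is the lattice Up(Q) of up-sets of the poset

Q = ⊔_(j∈J) Q_j,  where Q_j = B_j⋆ × 𝒫(A_j).

Each ⟦B_j⟧ is nonempty, and all its elements satisfy ⊥. It follows that no element of ⟦C⟧ satisfies ⊤. Since every continuation satisfies ⊥, the effect K_C is consistent.

We name two families of elements of C⋆ and one monotone operation on it:

- e_j is the up-set Q_j.
- δ_(j,a) is the up-set {(h, p) ∈ Q_j : a ∈ p}, for a ∈ A_j.
- ψ(u) is ⊤ if, for some j, no value satisfies u_j(⊥) ∈ W A_j. Otherwise it is ⊥.

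Thus ψ detects certain contradictory specifications.

**Lemma 3 (Abort and return).** *The following specifications of K_C are feasible:*

1. *the constant δ_(j,a), at result type ∅;*
2. *λu. u_0 ∨ ⋁_(i∈I) ψ(u_i), at result type {0} + I, for any set I.*

*Proof.* For (1), abort with any answer whose j-th component is constantly a.

For (2), use `return 0`. Suppose k x ⊨ u_x for all x. For every i and j, applying the j-th component of k i to any argument gives a value satisfying (u_i)_j(⊥). So every ψ(u_i) is ⊥. The specification therefore evaluates to u_0, which k 0 satisfies. ∎

This lemma is all that the impossibility proof in §4 uses about the computations of K_C. That proof therefore applies to any other interpretation of them for which the lemma holds.

### 3.4 What a Lift Transports

A continuation WP is a monotone operation on a lattice Λ. A lift makes the target's specifications an algebra for all these operations.

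**Lemma 4 (Transfer).** *Let Λ be a complete lattice. Let θ be a lift from a Dijkstra monad over X ↦ Mon(Λ^X, Λ) to a Dijkstra monad over U. Fix Y and put L = U Y. For monotone g : Λ^I → Λ, define g^L : L^I → L by g^L(u) = bind (θ g) u.*

1. *Each g^L is monotone. Every inequality between terms in these operations that holds identically in Λ holds identically in L.*
2. *L is a complete lattice, and the operations induced by joins and meets in Λ are the joins and meets of L.*
3. *If g and every u_i are feasible, then so is g^L(u).*

*Proof.* (1) In the source, return gives the projections and bind composes operations. The morphism laws for θ and the monad laws for U show that g ↦ g^L preserves both. Monotonicity of θ and of bind shows that g ≤ g′ implies g^L ≤ g′^L, and that g^L is monotone.

(2) Let s be the I-ary join of Λ, where I may be empty. The inequalities x_i ≤ s(x) and s(λi. y) ≤ y transfer to L. So s^L(u) is an upper bound of the u_i. If y is another, then s^L(u) ≤ s^L(λi. y) ≤ y. Meets are dual.

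(3) Lift a computation for g, choose computations for the u_i, and apply bind. ∎

From now on we omit the superscript L, also for constants. The important consequence of (2) is that two different lifts induce the same joins and meets.

## 4 Combining Continuation Effects

Call a lift between free Dijkstra monads *faithful* if it comes from an injective map on computations, is an order embedding on specifications, and reflects ⊨.

**Theorem 5 (Classification).** *Let C and C′ be answer types, of any order.*

1. *If sp(C) ≠ sp(C′), then every Dijkstra monad with lifts from K_C and K_C′ is inconsistent.*
2. *If sp(C) = sp(C′), then both lift faithfully into K_C″ for some answer type C″.*

*Hence K_C and K_C′ are compatible if and only if sp(C) = sp(C′).*

**Theorem 6 (Rigidity).** *Let |R| ≥ 2 and R′ ≠ ∅. Suppose a Dijkstra monad over U receives lifts from Cont_R and Cont_R′. Fix Y, and let δ_r and δ′_r′ in U Y be the lifted WPs of the aborts. Then U Y contains an element Ω and pairwise disjoint complemented elements z_π, indexed by the bijections π : R → R′, such that:*

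1. *u is feasible if and only if u ∨ Ω is;*
2. *Ω ∨ ⋁_π z_π = ⊤;*
3. *z_π ∧ δ_r = z_π ∧ δ′_π(r) for all π and r.*

Part (1) says that Ω is a vacuous disjunct. Parts (2) and (3) give, for example,

Ω ∨ ⋀_r δ_r = Ω ∨ ⋀_r′ δ′_r′.

So "aborts with some answer in R" and "aborts with some answer in R′" become the same specification, up to Ω.

Throughout §4.1–4.3, we fix lifts from K_C and K_C′ into one Dijkstra monad, and a set Y. We put L = U Y. Primed symbols belong to C′.

### 4.1 Blocks

We first split L into pieces on which each effect uses a single component of its answer type.

A *block* is a minimal complemented element of L other than ⊥. For a block z, put L_z = {u ∈ L : u ≤ z}.

A monotone map g : Q_j → Q_j, extended by the identity to the rest of Q, gives an operation u ↦ u ∘ g on C⋆. We call it a *reindexing of Q_j*. It preserves all joins and meets in C⋆, and hence also in L.

**Lemma 7 (Blocks).** *L is completely distributive. Its blocks are pairwise disjoint, and their join is ⊤. Each block z lies below exactly one e_j, and:*

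1. *L_z has exactly two complemented elements.*
2. *Every reindexing of Q_j fixes z, and so acts on L_z.*
3. *Interpret each up-set c of Q_j in L_z as z ∧ c. Every inequality built from these constants, reindexings, joins and meets that holds identically in Up(Q_j) holds identically in L_z.*

Blocks depend only on the order of L, so the two lifts have the same blocks.

### 4.2 Matching Answers

Fix a block z, below e_j and e′_j′. Abbreviate δ_(j,a) to δ_a and δ′_(j′,a′) to δ′_a′. Let t be the reindexing along the constant map at the least element (⊥, ∅) of Q_j.

The next lemma says that an answer of one effect can appear to the other in only two ways. Either it is one of the other's own answers, or its WP ignores the other's postcondition, as the WP of an exception would.

**Lemma 8 (Matching).** *The elements z ∧ δ_a, for a ∈ A_j, are pairwise distinct. For each a′ ∈ A′_j′, either*

- *z ∧ δ′_a′ = z ∧ δ_a for some a ∈ A_j, or*
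- *z ∧ δ′_a′ = z ∧ t(δ′_a′).*

*The same holds with C and C′ exchanged.*

The equation z ∧ δ_a = z ∧ δ′_a′ therefore defines a partial bijection between A_j and A′_j′. We call it the *matching* of z. So far we have used only specifications, and the matching may well be empty.

### 4.3 Unmatched Answers

We now use the computations. Let Feas ⊆ L be the set of feasible specifications, which is downward closed by weakening. Define

Ω = ⋁_(v∈Feas) ψ(v) ∨ ⋁_(v∈Feas) ψ′(v).

Apply Lemmas 3(2) and 4(3) with I = Feas, once for each lift. This gives

u ∈ Feas ⟹ u ∨ Ω ∈ Feas.  (3)

By Lemma 3(1), every δ and δ′ is feasible. In particular Feas is nonempty, so Ω is feasible.

**Lemma 9 (Unmatched answers).** *Let z be a block below e_j and e′_j′, with z ≰ Ω. If A_j or A′_j′ has at least two elements, then the matching of z is a bijection. In every case, |A_j| = |A′_j′|.*

*Proof.* If both sets are singletons there is nothing to prove. Otherwise, suppose the matching is not a bijection. Then a side with at least two elements has an unmatched element. By symmetry, assume that a′ ∈ A′_j′ is unmatched, and choose b′ ≠ a′ in A′_j′.

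No value satisfies a WP that accepts the empty postcondition. Hence e_j ∧ t(u) ≤ ψ(u) holds identically in C⋆, and so in L. By Lemma 8,

z ∧ δ′_a′ = z ∧ t(δ′_a′) ≤ ψ(δ′_a′) ≤ Ω.

Put v = δ′_b′ ∨ Ω. It is feasible by (3), and it lies above both z ∧ δ′_a′ and z ∧ δ′_b′.

Let α and β be the reindexings of Q′_j′ along the constant maps at (⊥, {a′}) and (⊥, {b′}). In Up(Q′_j′) we have α(δ′_a′) = β(δ′_b′) = ⊤. By Lemma 7, α(v) ≥ z and β(v) ≥ z.

No value satisfies a WP that accepts both {a′} and {b′}. Hence

e′_j′ ∧ α(u) ∧ β(u) ≤ ψ′(u)

holds identically in C′⋆, and so in L. Taking u = v gives z ≤ ψ′(v) ≤ Ω, a contradiction. ∎

**Proof of Theorem 5(1).** By symmetry, assume |A′_j′| ∉ sp(C) for some j′. By Lemma 9, every block below e′_j′ lies below Ω. The complemented element e′_j′ is the join of these blocks, so it lies below Ω and is feasible.

In C′⋆, and hence in L, we have ψ′(e′_j′) = ⊤. Thus Ω = ⊤, and every element of L is feasible. The set Y was arbitrary. ∎

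**Proof of Theorem 6.** Let z_π be the join of the blocks z ≰ Ω whose matching is π. Its complement is the join of the remaining blocks. Part (1) follows from (3) and weakening. Part (2) follows from Lemmas 7 and 9. Part (3) holds on each block below z_π, and therefore on their join. ∎

### 4.4 Equal Spectra

For the converse, we add enough read-only arguments to absorb all differences between the argument types.

**Proof of Theorem 5(2).** Write C and C′ in the form (2). Let P be the product of all the H_i and H′_i, and put

G = nat × (nat → P).

Shifting a sequence by one place gives isomorphisms G × H_i ≅ G and G × H′_i ≅ G. A bijection between n × nat and nat gives n × G ≅ G for each finite n ≥ 1. All these isomorphisms respect both components and the relation ⊨.

Suppose n_κ of the result types of C have cardinality κ. Then

G → C ≅ ∏_i (G → τA_i) ≅ ∏_(κ∈sp(C)) (n_κ × G → τκ) ≅ ∏_(κ∈sp(C)) (G → τκ).

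The same calculation applies to C′, so G → C ≅ G → C′. After currying, G → C is a DM answer type C″. Its extra arguments have type nat or nat → H.

Formula (1), applied in both components with i ranging over G, is a monad morphism that preserves ⊨. It therefore gives lifts from K_C to K_(G→C) and from K_C′ to K_(G→C′).

Finally, G contains a related pair g ⊨ g⋆. Take continuations that ignore their G argument, and evaluate the results at g and g⋆. This recovers the original computation and specification, and it preserves both the order and ⊨. So the lifts are faithful. ∎

### 4.5 Other DM Monads

**Corollary 10.** *Let M and M′ be the free Dijkstra monads of DM monads with types C[X] and C′[X].*

1. *If M receives a lift from K_C₀, then sp(C[Y]) = sp(C₀) for every nonempty Y.*
2. *If sp(C[Y]) = sp(C′[Y′]) for some nonempty Y and Y′, then M and M′ are compatible. This holds whenever every result type of both monads mentions X and is built from X and base types by + and ×.*

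*Proof.* By the left unit and associativity laws, c ↦ λk. bind c k is a lift from M to K_C[Y], which is consistent.

For (1), compose this with the given lift and apply Theorem 5(1), using the identity lift on K_C[Y].

For (2), compose with the lifts of Theorem 5(2). For its last sentence, take Y = Y′ infinite and at least as large as every base type that occurs. Both spectra are then {|Y|}. ∎

For example, a DM monad above `cont bool` can have only two-element result types. In particular, there is no lift from `cont bool` to the effects obtained by placing exceptions or nontrivial state underneath it. Their answer types are unit → τ(bool + unit) and S → τ(bool × S).

## 5 Related Work

**Dijkstra monads.** Ahman et al. (2017) introduce DM, derive the continuation effect, and translate monad morphisms into lifts. Maillard et al. (2019) define Dijkstra monads over ordered monads in general, and give conditions under which a DM-style definition is a monad transformer. Their framework admits many effects that DM cannot express, and Theorem 5(1) covers all of them as candidate upper bounds in our model. Pribisova et al. (2026) develop a taxonomy of specification monads and morphisms into them. We know of no earlier proof that two free Dijkstra monads lack a consistent upper bound.

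**Combining monads.** Hyland et al. (2007) study sums and tensors involving continuations. Adámek et al. (2012) show that a nontrivial continuation monad on sets has a coproduct with essentially only the exception and terminal monads. Zwart and Marsden (2022) rule out many distributive laws.

Those results exclude particular forms of combination. By Proposition 1, continuation monads on sets still have upper bounds. Our obstruction excludes every consistent upper bound, and it arises only when computations are related to their specifications.

**Layered continuations.** The CPS hierarchy (Danvy and Filinski 1990), layered monads (Filinski 1999) and multiple prompts (Dybvig et al. 2007) all support several answer types. They implement the control operators afresh over a richer base. They do not provide lifts from each separately defined effect, so our theorems do not rule them out.

**Proof techniques.** Lemma 4 uses the standard view of a monad morphism as an interpretation of operations. The lift in Corollary 10 is the usual map into a double dualization monad (Kock 1970), also used by Filinski (1994). Proposition 2 resembles the near-unanimity arguments of universal algebra (Baker and Pixley 1975), and §4.4 is an Eilenberg swindle.

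Lemma 7 adapts Tarski's argument that completely distributive Boolean algebras are atomic. The idea behind Lemma 8 is Hashimoto's (1951) refinement theorem for product decompositions of connected posets. We prove what we need directly, since L is not given as a lattice of up-sets.

## 6 Looking Back, Looking Ahead

Each DM monad has a Dijkstra monad for free, but the resulting effects cannot all be placed under one consistent effect. Among continuation effects, the spectrum accounts for the obstruction completely.

For arbitrary pairs of DM monads, Corollary 10 gives only partial criteria. We also leave open what becomes possible when lifts preserve bind only up to an inequality.

## A Appendix

### A.1 Proof of Lemma 7 (Blocks)

The complete distributive law holds in Up(Q), so it holds in L by Lemma 4. Let Z be the set of complemented elements of L. Then

⊤ = ⋀_(y∈Z) (y ∨ ¬y) = ⋁_c z_c,  where z_c = ⋀_(y∈Z) c(y),

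and c ranges over all choices c(y) ∈ {y, ¬y}.

Different choices give disjoint elements. So each z_c is complemented by the join of the others. Each y ∈ Z either lies above z_c or is disjoint from it. Hence the z_c other than ⊥ are exactly the blocks.

The e_j are pairwise disjoint and have join ⊤, by transfer. They are therefore complemented, and each block z lies below exactly one of them.

(1) If y has complement y′ in L_z, then it has complement y′ ∨ ¬z in L. By minimality, y is ⊥ or z.

(2) Two bounded lattice endomorphisms f ≤ f′ agree on every complemented y. Indeed, f(y) ≤ f′(y), and the same inequality holds for their complements f(¬y) and f′(¬y). Every reindexing of Q_j, including the identity, lies above the reindexing t along the constant map at (⊥, ∅). So all of them agree on z, and they fix it.

(3) Suppose s₁ ≤ s₂ holds identically in Up(Q_j). Restriction from Q to Q_j preserves all the operations concerned. So e_j ∧ s₁ ≤ s₂ holds identically in C⋆, and hence in L. By (2) and complete distributivity, u ↦ z ∧ u is a surjection from L onto L_z that preserves the same operations. It sends e_j to the top of L_z. Hence s₁ ≤ s₂ holds identically in L_z. ∎

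### A.2 Factors and Switches

A *factor* of a bounded distributive lattice is a tuple (f₀, f₁, N, M). Here f₀ and f₁ are bounded lattice endomorphisms, N and M are elements, and for all u and all i, k ∈ {0, 1}:

- f₀u ≤ u ≤ f₁u, and f_i f_k u = f_k u;
- f₁N = ⊤, and N ∧ f₁u ≤ u;
- f₀M = ⊥, and u ≤ f₀u ∨ M.

If E is a poset with least and greatest elements, its coordinate gives a factor of Up(E × E′). The maps f₀ and f₁ set that coordinate to its least and greatest value. N says that the coordinate is greatest, and M says that it is not least.

A *switch* is an element ε equipped with a factor of the form (ρ₀, ρ₁, ε, ε). Thus

ρ₀ε = ⊥,  ρ₁ε = ⊤,  ε ∧ ρ₁u ≤ u ≤ ρ₀u ∨ ε.

**Lemma 11 (Dichotomy).** *Consider a bounded distributive lattice whose only complemented elements are ⊥ and ⊤. Let ε be a switch and (f₀, f₁, N, M) a factor. Then either f₀ε = f₁ε = ε, or f₀ε = ⊥ and f₁ε = ⊤.*

*In particular, if two switches are distinct elements, then each is fixed by the maps of the other.*

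*Proof.* Put a = f₀ε and b = f₁ε, so that a ≤ ε ≤ b. We show that y = ρ₀b and y′ = ρ₁a are complements. Both are fixed by ρ₀ and ρ₁.

Let x = y ∧ y′. Since x ≤ b, we have N ∧ x ≤ ε. Therefore

N ∧ x ≤ ε ∧ ρ₁a ≤ a.

Applying f₁ gives f₁x ≤ a. So x ≤ ε, and x = ρ₀x ≤ ρ₀ε = ⊥.

Let x′ = y ∨ y′. Since x′ ≥ a, we have M ∨ x′ ≥ ε. Therefore

M ∨ x′ ≥ ε ∨ ρ₀b ≥ b.

Applying f₀ gives f₀x′ ≥ b. So x′ ≥ ε, and x′ = ρ₁x′ ≥ ρ₁ε = ⊤.

There are now two cases.

- If y = ⊤ and y′ = ⊥, then b = ⊤ and a = ⊥.
- If y = ⊥ and y′ = ⊤, then b ≤ y ∨ ε = ε and ε = ε ∧ y′ ≤ a. So a = ε = b.

For the last claim, suppose N = M = δ and the first case holds. Then δ = δ ∧ f₁ε ≤ ε ≤ f₀ε ∨ δ = δ, so the switches are equal. ∎

### A.3 Proof of Lemma 8 (Matching)

We work in L_z. We write ⊤ for z, δ_a for z ∧ δ_a, and ε for z ∧ δ′_a′.

By Lemma 7, Lemma 11 applies to L_z, and each coordinate of Q_j or Q′_j′ gives a factor of L_z. In particular, the two-valued coordinate "a ∈ p" makes δ_a a switch. Likewise ε is a switch, and its maps ρ₀ and ρ₁ preserve arbitrary meets.

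If a ≠ b, reindexing along the constant map at (⊥, {a}) sends δ_a to ⊤ and δ_b to ⊥. So the δ_a are distinct.

Now assume ε ≠ δ_a for every a. We must show tε = ε. We treat the two coordinates of Q_j = B_j⋆ × 𝒫(A_j) in turn.

**The postcondition.** Let (f₀, f₁, N, M) be the factor for 𝒫(A_j), so that N = ⋀_a δ_a. By Lemma 11, ρ₀ fixes each δ_a, and hence it fixes N.

Suppose f₁ε = ⊤. Then N ≤ ε, so N = ρ₀N = ⊥. This contradicts f₁N = ⊤. By Lemma 11, f₀ε = ε.

**The argument.** The lattice B_j⋆ contains an element m such that

h ∧ m = ⊥ implies h = ⊥,  and  h ∨ m = ⊤ implies h = ⊤.  (4)

To see this, note that any δ_r has property (4) in W A: evaluate at the full and at the empty postcondition. The lattice B_j⋆ is a product of lattices Mon(P, W A) with A nonempty, and we take m constantly equal to some δ_r in each. For the empty product, (4) is trivial.

Let (g₀, g₁, N, M) now be the factor for B_j⋆. Suppose for a contradiction that g₀ε = ⊥ and g₁ε = ⊤. Then N ≤ ε ≤ M, so

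ρ₁M = ⊤  and  ρ₀N = ⊥.

Let g_m be the reindexing that sets the B_j⋆ coordinate to m, and put c = g_m ε. Both g₀ and g₁ fix c.

The maps ρ₀ and ρ₁ also fix c. Applying g₁ to ε ∧ ρ₁c ≤ c gives ρ₁c ≤ g₁ρ₁c ≤ c. Applying g₀ to c ≤ ρ₀c ∨ ε gives c ≤ g₀ρ₀c ≤ ρ₀c.

Let γ be the reindexing along h ↦ h ∧ m. Then γ ≤ id and γ ≤ g_m, and γM = M by (4). Applying γ to M ≤ ρ₀M ∨ ε gives

M ≤ ρ₀M ∨ c.

Applying ρ₁ gives ⊤ = ρ₀M ∨ c ≤ M ∨ c. Applying g₀ gives c = ⊤.

Let γ′ be the reindexing along h ↦ h ∨ m. Then γ′ ≥ id and γ′ ≥ g_m, and γ′N = N by (4). Applying γ′ to ρ₁N ∧ ε ≤ N gives

ρ₁N ∧ c ≤ N.

Applying ρ₀ gives ρ₁N ∧ c = ⊥, so N ∧ c = ⊥. Applying g₁ gives c = ⊥.

Thus ⊥ = ⊤ in L_z, which is impossible. By Lemma 11, g₀ε = ε.

Finally t = g₀f₀, so tε = ε. Since t fixes z, this is the required equation z ∧ t(δ′_a′) = z ∧ δ′_a′. ∎
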